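# On the Identifiability of Tree-Dependent Component Analysis: Three Flips and One Exception

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-dependent component analysis (TCA) seeks a linear unmixing of the observations whose outputs form a tree-structured Markov network. Bach and Jordan introduced the model in 2002 and found three indeterminacies: permutation, scaling, and mixing a leaf with its parent. Whether and when these are the only ones has remained open. We settle the question for all smooth positive source densities, by studying the supports of the span of the Hessians of the log-density. We give an explicit necessary and sufficient condition for identifiability, which reduces to Comon's theorem when the graph has no edges. We also complete the list of indeterminacies. If the sources cannot be split into independent groups, any two tree representations are connected by three kinds of moves on three adjacent sources. There is one exceptional family, in dimension four. No genericity assumption or auxiliary variable is used.

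## 1 Introduction

Independent component analysis (ICA) recovers independent sources $\mathbf s$ from a linear mixture $\mathbf x=\mathbf A\mathbf s$. The sources are determined up to permutation and scaling exactly when at most one is Gaussian (Comon, 1994). TCA weakens independence to the Markov property on an unknown tree or forest (Bach and Jordan, 2002, 2003). Bach and Jordan observed that a multiple of the parent can always be added to a leaf, and they analyzed the Gaussian case. They gave no analogue of Comon's theorem, and to our knowledge none has been found since.

Other results on dependent sources concern different models. Gutch and Theis (2012) prove that the decomposition into independent subspaces is unique, but this leaves the coordinates inside each subspace free. Mesters and Zwiernik (2024) and Ribot, Seigal and Zwiernik (2025) obtain generic identifiability from zeros of moment or cumulant tensors, which a Markov property does not provide. Zhang et al. (2024) recover a latent Markov network even from nonlinear mixtures, but need many sufficiently different distributions.

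Our starting point is the structural sparsity argument of Zheng, Ng and Zhang (2022) for nonlinear ICA, which builds on Lachapelle et al. (2022). They assume that each row of a Jacobian, evaluated at different points, spans all vectors with its support. A competitor that is no denser must then have the same supports, and intersecting supports isolates each source. We apply this reasoning to the Hessian of the log-density, whose support is the Markov graph (Spantini et al., 2018); Theis (2004) used the same matrix for linear ICA. An exact answer cannot assume spanning. The main work is therefore to determine which failures of spanning produce a second tree.

We show that these failures are few and explicit (Thm. 1), and we describe all the resulting solutions (Thm. 2). Some of them occur in ordinary models. For example, a tree with at least three vertices and bilinear couplings is never identifiable, however non-Gaussian its site potentials are. A tree whose edges have bivariate Student distributions always is.

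## 2 Preliminaries

We consider the model

$$\mathbf x=\mathbf A\mathbf s,\qquad p_{\mathbf s}=e^{F},\tag{1}$$

where $\mathbf A$ is invertible and $F$ is smooth on $V=\mathbb R^n$. Write $F_{ij}=\partial_i\partial_jF$. The *Markov graph* joins $i\ne j$ when $F_{ij}\not\equiv0$. We assume that it is a forest $T$.

**Notations.** A candidate source is a linear form on $V$. Given a basis $t_1,\dots,t_n$ of forms, $e_1,\dots,e_n$ denotes the dual basis, $v_i=t_i(v)$, and $\mathbb R^X$ is the span of $\{e_i:i\in X\}$. Supports of vectors and forms refer to these bases. Angle brackets denote linear span. We identify symmetric multilinear forms with homogeneous polynomials.

**Definition 1.** The *Hessian span* is $\mathcal H=\langle\nabla^2F(z):z\in V\rangle$. For $v\in V$, put $\mathcal Hv=\{H(v,\cdot):H\in\mathcal H\}$.

**Definition 2.** A *representation* is a basis of linear forms whose Markov graph is a forest. The *plane* of an edge $ij$ is $\langle t_i,t_j\rangle$. Two representations are *equivalent* if they have the same planes and, up to scale, the same isolated forms.

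Adjacent planes intersect in their common vertex. Hence equivalent representations differ only by permutations, scalings and *shears*, where a shear adds a multiple of the parent to a leaf. These are the indeterminacies of Bach and Jordan.

**Definition 3.** The model is *identifiable* if every representation with at most as many edges as $T$ is equivalent to $\mathbf s$.

The bound on the number of edges is automatic when $T$ is connected. We call $\mathbf s$ *irreducible* if no invertible linear map splits it into two nonempty independent groups.

## 3 Identifiability with Tree Sparsity

### 3.1 A Necessary and Sufficient Condition

**Theorem 1.** *The model (1) is identifiable if and only if all of the following hold.*

*i. At most one isolated source is Gaussian.*

*ii. No vector $y$ supported on a component with two or more vertices has $\dim\mathcal Hy=1$.*

*iii. (Local spanning) However the leaves are sheared, no path $a-c-b$ in $T$ satisfies one of the following identities with constant coefficients:*

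- *(rotation) $a$ and $b$ are leaves, and $F_{aa}=\theta F_{bb}$;*
- *(merge) $a$ is a leaf, and $F_{ac}=\theta F_{bc}$;*
- *(swap) $c$ has degree two, and $F_{cc}+\alpha F_{ac}+\beta F_{bc}=0$.*

*iv. After any shears and scalings, no component is a path $1-2-3-4$ with log-density*

$$g_1(s_1)+g_2(\lambda)+g_3(\lambda^*)+g_4(s_4)+s_1s_2+s_3s_4,\tag{2}$$

*where $\lambda,\lambda^*$ is a basis of $\langle s_2,s_3\rangle$.*

The proof is in Appx. A.3. Condition i is Comon's. Condition ii says that no connected component hides an independent one-dimensional factor. Condition iv concerns only components with exactly four vertices.

Condition iii is what remains of the spanning assumption. Suppose first that $\mathcal H$ contains every symmetric matrix supported on $T$ and the diagonal. Then it contains $\lambda^2$ for each form $\lambda$ in an edge plane. Every competitor must therefore have the same planes, and their intersections recover the inner sources. This is the direct analogue of structural sparsity. Thm. 1 shows that full spanning is far from necessary: the only harmful linear relations among Hessian entries are those listed.

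### 3.2 The Complete List of Indeterminacies

Let $D$ be a path on three vertices. A vertex of $D$ is *anchored* if it has a neighbor outside $D$.

**Definition 4.** A *flip* replaces the three forms of $D$ by another basis of their span. The new basis must retain the anchored forms, and two of its members must be nonadjacent in the new Markov graph.

A flip produces another representation. In an irreducible model, the flips that are not equivalences correspond exactly to the three identities in Condition iii (Lemma 1).

In the situation of Eq. (2), write $s_1s_2+s_3s_4=\lambda u+u^*\lambda^*$, where $u,u^*$ is a basis of $\langle s_1,s_4\rangle$. Then $\lambda-u-u^*-\lambda^*$ is a second path representation, again of the form (2). We call the passage between them a *duality*.

**Theorem 2.** *Let $\mathbf s$ be irreducible. Any two representations are joined by a finite sequence of equivalences, flips and dualities. Dualities occur only when $n=4$ and the log-density has the form (2) in some representation.*

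The proof is in Appx. A.2. It selects a leaf of one tree and flips the other tree until the two share that leaf. The decomposition theory of Cunningham and Edmonds (1980) suggested that local moves should suffice. Their theory does not apply directly, because here there is no fixed ground set.

## 4 An Alternative Formulation on Edges

For an edge $ij$, the function $m_{ij}=F_{ij}$ depends only on $(s_i,s_j)$. It is the local dependence function of their bivariate marginal (Holland and Wang, 1987). This gives a sufficient condition that can be checked one edge at a time (proof in Appx. A.4).

**Corollary 1.** *Suppose that at most one isolated source is Gaussian. Suppose also that $\partial_v\partial_{v'}m_{ij}\not\equiv0$ for every edge $ij$ and all nonzero $v,v'\in\mathbb R^2$. Then the model is identifiable. The condition on an edge holds whenever $m_{ij}$ tends to zero at infinity.*

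Bivariate Student densities satisfy the last condition.

## 5 Examples

**Rotation.** Let two leaves be $s_a=\sigma(s_c)\epsilon_a$ and $s_b=\sigma(s_c)\epsilon_b$, with independent standard Gaussian noises. Any rotation of $(s_a,s_b)$ preserves the tree.

**Merge.** Let $F=\sum_ig_i(s_i)+\sum_{ij\in T}J_{ij}s_is_j$ on a tree with $n\ge3$. Take a leaf $a$, its parent $c$, and another neighbor $b$ of $c$. Replacing $s_a$ by $u=J_{ac}s_a+J_{bc}s_b$ turns $s_a-s_c-s_b$ into $s_c-u-s_b$. Such a model is never identifiable.

**Swap.** Suppose the terms of $F$ involving $s_c$ are $g(s_c-s_a)+h(s_b-s_c)$. Replacing $s_c$ by $s_a+s_b-s_c$ exchanges the two increments.

**Duality.** Let $F=-s_1^4-s_4^4-(s_2+s_3)^4-(s_2-s_3)^4+s_1s_2+s_3s_4+\text{const}$. Vectors orthogonal for $\mathcal H$ have disjoint supports in the coordinates $s_1,s_4,s_2\pm s_3$. The bilinear term couples these coordinates in a four-cycle, so the model is irreducible.

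A flip on $1-2-3$ needs two orthogonal vectors in $\mathbb R^{\{1,2,3\}}$, one of them annihilated by $s_3$. The only such pair is $e_1,e_3$, up to scale. The same holds for $2-3-4$. Thus every flip is an equivalence, and dualities cannot be omitted from Thm. 2.

## 6 Discussion and Conclusion

**Assumptions.** We assumed a smooth positive density and noiseless invertible mixing. Densities with zeros are not covered. Thm. 1 applies to every forest, whereas Thm. 2 describes all solutions only for irreducible sources.

**Conclusion.** Non-Gaussianity does not suffice for identifiability in TCA. Identifiability is decided by the Hessian span, a space of dimension at most $2n-1$. Apart from hidden independence and one four-dimensional family, every ambiguity is already visible on three adjacent sources.

## A Proofs

### A.1 Auxiliary Results

**Systems.** The *slice* of a symmetric trilinear form $C$ at $v$ is $C(v,\cdot,\cdot)$. A *system* on $V$ is a space $\mathcal H$ of symmetric bilinear forms together with a space $\mathcal C$ of symmetric trilinear forms (*cubics*) such that:

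- (S1) No $v\ne0$ has $H(v,v)=0$ for all $H\in\mathcal H$.
- (S2) The slices of the cubics span a subspace $\mathcal H_0\subseteq\mathcal H$ of codimension at most one.

The second and third derivatives of $F$ span a system. Indeed, if $\partial_v^2F\equiv0$, then $e^F$ has infinite integral on each line parallel to $v$, which gives (S1). Slices are derivatives of Hessians, and differences of Hessians are integrals of slices, which gives (S2).

Identities involving $H$ or $C$ are meant for all members of the system. Write $v\perp x$ if $H(v,x)=0$; this implies $C(v,x,\cdot)=0$. By (S2) there are $Q\in\mathcal H$ and a linear functional $\eta$ with $H-\eta(H)Q\in\mathcal H_0$. Hence

$$C(v,x,\cdot)=0\quad\Longrightarrow\quad H(v,x)=\eta(H)\,Q(v,x).\tag{3}$$

A vector is *flat* if all slices at it vanish. A nonzero flat vector has $\dim\mathcal Hv=1$.

For a subspace $U$, let $\mathcal HU=\sum_{v\in U}\mathcal Hv$. By (S1), $U\cap U^\perp=0$. So $\dim\mathcal HU\ge\dim U$, with equality exactly when $V=U\oplus U^\perp$. The system is *irreducible* if there is no such splitting with $0\ne U\ne V$. For the system of $F$, this is irreducibility of $\mathbf s$. An irreducible system with $n\ge2$ has no nonzero flat vector.

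**Trees.** For the induction we allow a set of *marks*, which are forms $m$ with $m^3\in\mathcal C$. A *tree* is a basis containing the marks up to scale, together with a spanning tree such that $e_i\perp e_j$ for distinct nonadjacent $i,j$. An edge $ij$ is *zero* if $e_i\perp e_j$. Irreducible systems have no zero edges.

Marked vertices count as anchored, and marked leaves cannot be sheared. A duality applies to an unmarked path with $n=4$ when

$$\mathcal H\subseteq\langle t_1^2,t_4^2,\lambda^2,\lambda^{*2},t_1t_2+t_3t_4\rangle,\qquad\mathcal C\subseteq\langle t_1^3,t_4^3,\lambda^3,\lambda^{*3}\rangle\tag{4}$$

for a basis $\lambda,\lambda^*$ of $\langle t_2,t_3\rangle$. For the system of $F$ this is Eq. (2), up to scaling. Trees with the same planes are identified, and a *move* is a flip or a duality.

A *point* is a form $\lambda\ne0$ with $\lambda^2\in\mathcal H$. In every tree, the support of a point is a vertex or an edge.

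**Lemma 1 (Flips).** *Let $D$ be a path $a-c-b$ in a tree of an irreducible system.*

*(a) Nonzero vectors $v,v'\in\mathbb R^D$ are the dual vectors of the two ends after some flip if and only if $v\perp v'$, no anchored vertex lies in both supports, and neither support contains two anchored vertices. The new planes consist of the forms in $\langle t_a,t_c,t_b\rangle$ vanishing on $v$ and on $v'$, respectively.*

*(b) Up to shears and scalings, the flips that change the planes are the following.*

| Type | Requirement | Orthogonal pair |
|---|---|---|
| rotation | $a,b$ unanchored, $\theta\ne0$ | $e_a+e_b,\ e_a-\theta e_b$ |
| merge | $a$ unanchored, $\theta\ne0$ | $e_a-\theta e_b,\ e_c$ |
| swap | $c$ unanchored | $e_c+\alpha e_a,\ e_c+\beta e_b$ |

*Proof.* (a) The vectors are independent by (S1). The support conditions say exactly that the anchored forms extend, up to scale, to a basis having $v,v'$ among its dual vectors. If an outside vertex $j$ is adjacent to $i\in D$, then $H(e_j,x)=H(e_j,e_i)t_i(x)$ on $\mathbb R^D$. So $j$ remains attached only to $t_i$.

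(b) Suppose $v_c=v'_c=0$. Then $v_av'_aH_{aa}+v_bv'_bH_{bb}=0$. By (S1), either both products vanish and the planes are unchanged, or neither does and we have a rotation.

Suppose $v_c=0\ne v'_c$. If $v\propto e_a$, then either the edge $ac$ is zero, or $a$ is a leaf with $\dim\mathcal He_a=1$. Both contradict irreducibility, and the same applies to $b$. So $v_av_b\ne0$. At most one end is anchored, and $v'$ vanishes there. Shearing the unanchored ends makes $v'\propto e_c$, a merge.

Suppose $v_cv'_c\ne0$, so that $c$ is unanchored. The support conditions let us order the pair so that $v'_a=0$ if $a$ is anchored, and $v_b=0$ if $b$ is anchored. Shears achieve the same at unanchored ends. This is a swap. ∎

Call $w$ *tight* if $\Pi=\mathcal Hw$ has dimension two. Its slices then lie in $\operatorname{Sym}^2\Pi$. In an irreducible system, the dual vector of a leaf (a *leaf vector*) is tight, and $\Pi$ is the plane of its edge. The parent spans the forms in $\Pi$ that vanish on $w$.

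**Lemma 2 (Pruning).** *Let $w$ be tight, with $\mathcal Hw=\langle\ell,u\rangle$, $\ell(w)=1$ and $u(w)=0$. Restrict the system to $\ker\ell\cong V/\mathbb Rw$ and add $u^2,u^3$. The result is a system that does not depend on $\ell$, and it is irreducible if the original is. Trees with leaf vector $w$ correspond, by deleting the leaf, to trees of the pruned system with $u$ marked. Flips of the latter lift to flips of the former.*

*Proof.* Each $H$ or $C$ is a polynomial in $\ell,u$ plus a form on $V/\mathbb Rw$. The second part is unique modulo $u^2$ or $u^3$. Property (S1) is inherited. So is (S2), because slices at $w$ restrict to multiples of $u^2$.

In an orthogonal splitting of the pruned system, $u$ vanishes on one summand. That summand is orthogonal to $w$, so it splits off in $V$ as well. Finally, any tree containing $u$ extends by attaching $\ell$ to $u$. ∎

**Lemma 3 (Splitting).** *Let a system have a rooted tree with no zero edges, in which every non-root leaf vector is tight. Suppose $V=U_1\oplus U_2$ is orthogonal, and each $U_i$ carries a nonzero cubic. Then some non-flat $y$ has $\dim\mathcal Hy=1$, and all marks vanish on $y$.*

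*Proof.* We use induction on $\dim V$. Let $e=y_1+y_2$, with $y_i\in U_i$, be the vector of a non-root leaf $j$.

Suppose neither $y_i$ is flat. The forms $C(e,x,\cdot)$ with $x\in U_i$ give a nonzero $\lambda_i\in\mathcal He$ vanishing on the other summand. Thus $\mathcal He=\langle\lambda_1,\lambda_2\rangle$ and $\mathcal Hy_i=\langle\lambda_i\rangle$. A mark that is nonzero on $y_i$ is proportional to $\lambda_i$. It is then nonzero on $e$, so it is $t_j$. This happens for at most one $i$, and we take the other.

Otherwise, say $y_2$ is flat. If it is nonzero, it spans an orthogonal summand of $U_2$, which we transfer to $U_1$. So we may assume $e\in U_1$. The parent $u$ then vanishes on $U_2$.

Prune $e$ and mark $u$. The splitting survives, and the first summand carries $u^3$. If $u$ becomes a leaf, it is tight because it is marked and its edge is nonzero. Induction gives $y\in\ker t_j$ with $u(y)=0$. Hence $y\perp e$, and $y$ has the required properties in the original system. ∎

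**Lemma 4 (Reduction).** *Let the system be irreducible, with $n\ge3$. Let $w$ be tight, with at most one mark nonzero on it, and put $\Pi=\mathcal Hw$. In a tree, let $D$ be the smallest subtree containing the supports of all forms in $\Pi$. Call a vertex of $D$ fixed if it is marked or has a neighbor outside $D$.*

*Then $w\in\mathbb R^D$, and $w$ vanishes at vertices with a neighbor outside $D$. Moreover, any tree can be flipped into one for which one of the following holds.*

- *(Leaf) $w$ is a leaf vector.*
- *(Fork) Two fixed leaves $a,b$ of $D$ have a common neighbor $c$. We have $w_a=w_b=0\ne w_c$ and $H_{ac}=\theta H_{bc}$ with $\theta\ne0$.*
- *(Series) $D$ is $a-c-b$, with $a,b$ fixed and $c$ not fixed. After scaling, $w=e_c$ and $\Pi=\langle t_c-t_a,\ t_b-t_c\rangle$.*
- *(Path) $D$ is $a-b-c-d$, and all marks vanish on $w$. The slices at $w$ are multiples of one $\lambda^2$, where $\lambda$ has support $\{b,c\}$.*

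*Proof.* Let $X$ be a component of the complement of $D$, attached at $i$. By irreducibility, $\mathcal H\mathbb R^X=\langle t_j:j\in X\cup\{i\}\rangle$. These forms vanish on $w$ because $\mathbb R^X\perp w$. This proves the first claim. Consequently at most one fixed vertex $m$ has $w_m\ne0$. Such a vertex is marked, so $t_m\in\Pi$.

Flip the tree to minimize $|D|$. If $|D|=2$, then $w$ vanishes at one of the two vertices, and the other is a leaf.

Suppose $|D|=3$, and let $v'$ span $\mathbb R^D\cap w^\perp$. A flip with the pair $w,v'$ would reduce $|D|$ to two. By Lemma 1, the only possible obstacle is that $v'$ is nonzero at two fixed vertices. Since $t_m(v')=0$, the vector $w$ vanishes at both. So $w$ is the dual vector of the third vertex, which must be the middle one, $c$. We obtain Fork if $v'_c=0$ and Series otherwise.

Suppose $|D|\ge4$. A *twig at $c$* is a pair $Y=\{a,b\}$ that is a union of components of $D-c$. It consists of two leaves of $D$ or of a pendant edge. By considering a deepest leaf, any union of branches at a vertex contains a twig if it has two or more vertices. Let $\pi:V\to V/w^\perp$ be the projection onto a plane. Every leaf $a$ of $D$ has $\pi e_a\ne0$.

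Suppose some twig avoids $m$ and has $\dim\pi(\mathbb R^Y)=1$. Let $v$ span $\mathbb R^Y\cap w^\perp$, and let $v'$ be the part of $w$ supported on $Y\cup\{c\}$. Then $v\perp v'$, and $v'\ne0$ because $\pi(\mathbb R^Y)\neq0$. A flip with this pair would make $v$ a leaf of $D$ with $\pi v=0$, reducing $|D|$. So Lemma 1 must fail, which means that $a,b$ are fixed and $v_av_b\ne0$. Then $w_a=w_b=0$. A pendant edge would now have $\pi=0$ at its leaf. Hence we have Fork.

If $m$ exists, all $\pi e_i$ with $i\ne m$ lie on one line, so such a twig exists. In the remaining case there is no $m$, and every twig has two-dimensional image.

Fix a twig $Y$ at $c$ and a nonzero slice $g$ at $w$, viewed on $V/w^\perp$. Every $j\in D\setminus(Y\cup\{c\})$ is nonadjacent to $Y$, so $\pi e_j\in\ker g$. These vertices therefore contain no twig, and there is just one of them, $d$. If $D$ were a star, the twigs $\{a,d\}$ and $\{b,d\}$ would put $\pi(\mathbb R^Y)$ inside $\ker g$. So $D$ is a path. The images of its two ends span $\ker g$, and those of its middle vertices lie outside $\ker g$. This is Path. ∎

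### A.2 Proof of Theorem 2

We show by induction on $n$ that any two trees of an irreducible marked system are joined by moves. This is trivial for $n\le2$.

Take a counterexample with $n$ minimal and, subject to that, $\dim\mathcal H$ maximal. Fix two distinct classes of trees under moves. They have two properties.

**(a)** *They share no leaf vector.* Otherwise we prune it and apply induction. The pruned system has a mark, so only flips are used, and these lift.

**(b)** *A form $\lambda\ne0$ lying in a plane of a tree from each class is a point.* Otherwise add $\lambda^2,\lambda^3$ to the system. By maximality the two trees are joined by moves of the larger system, and these are also moves of the smaller one.

**Step 1: planes spanned by points.** Let $w$ be as in Lemma 4, and suppose $\mathcal Hw$ is spanned by two points.

In Fork, a point of $\mathcal Hw$ whose support contains $a$ must be $t_a$, because $H_{ac}=\theta H_{bc}$. The same holds for $b$. Then $\mathcal Hw$ vanishes on $w$, contradicting (S1). In Path, a point not proportional to $\lambda$ would contain both $a$ and $d$ in its support. So neither case occurs.

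In Series, the form of $\mathcal Hw$ vanishing on $w$ is $t_b-t_a$, which is not a point. Applying Lemma 4 to both classes and using (a), we obtain:

**(c)** *If $w$ is as in Lemma 4, then $\mathcal Hw$ is not spanned by two points of which one vanishes on $w$.*

**Step 2: a leaf does not separate.** Let $w$ be a leaf vector of a tree $T$ in either class. Let $\ell\in\mathcal Hw$ be a point with $\ell(w)\ne0$, and suppose the slices at $w$ restrict to zero on $\ker\ell$. We claim:

**(d)** *$\ker\ell$ is not an orthogonal sum of two subspaces that each carry a nonzero cubic.*

If the leaf is marked, the mark is proportional to $\ell$. Otherwise shear the leaf to $\ell$. Restriction to $\ker\ell$ gives a system, because the slices at $w$ restrict to zero. Deleting the leaf gives a tree for it, which we root at the parent.

If (d) fails, Lemma 3 gives $y\in\ker\ell$, annihilated by all marks, with $\mathcal Hy=\langle\lambda,\ell\rangle$. Choose $\lambda$ so that $\lambda(w)=0$. The slices at $y$ have no $\lambda\ell$ term, and one has a nonzero $\lambda^2$ term. Since $\ell$ is a point, so is $\lambda$. This contradicts (c).

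**Step 3: Series does not occur for a leaf.** Let $w$ be a leaf vector of $T$, and suppose Series occurs in the other class. All marks then vanish on $w$.

Call a tree of the other class a *series tree* if, after scaling, $w=e_c$ for a vertex with exactly two neighbors $a,b$, and

$$\mathcal Hw=\langle\ell_1,\ell_2\rangle,\qquad\ell_1=t_c-t_a,\quad\ell_2=t_b-t_c.$$

The parent of $w$ in $T$ is $u=t_b-t_a$. Neither $a$ nor $b$ is an unmarked leaf, since otherwise the flip with the pair $e_c,\ e_a+e_c+e_b$ would make $w$ a leaf.

Because $C(w,e_a,e_b)=0$, we can write uniquely

$$H=h_1\ell_1^2+h_2\ell_2^2+H',\qquad C=c_1\ell_1^3+c_2\ell_2^3+C',$$

where $H',C'$ do not involve $t_c$. The primed forms satisfy (S2), and $H'(e_a,e_b)=0$.

*Shifting.* Suppose $a$ is unmarked, has just one other neighbor $a'$, and

$$H'(e_a,\ e_a+\alpha e_{a'})=0.\tag{5}$$

Then $H'$ is a multiple of a fixed form $K$ plus terms free of $t_a$. Here $K=t_at_{a'}$ if $\alpha=0$, and $K=(t_{a'}-\alpha t_a)^2$ otherwise.

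If $\alpha=0$, substitute $t_a=t_b-\ell_1-\ell_2$ in $K$. One flip makes $\ell_1$ a leaf at $a'$. A second does the same for $\ell_2$, and a third produces the path $\ell_1-u-t_{a'}$. Then $w$ is a leaf, contradicting (a).

So $\alpha\ne0$, and we scale it to $1$. The path $t_{a'},t_a,t_c,t_b$ has three increments, and exchanging two consecutive increments is a flip. Two flips give the *shifted* series tree, with path

$$t_{a'},\quad t_{a'}+\ell_1,\quad t_{a'}+u,\quad t_b.$$

*Descent.* Prune $w$, but do not mark $u$. The pruned system is spanned by the primed forms and $u^2,u^3$. Deleting the leaf from $T$ gives a tree $\bar T$ for it. Deleting $c$ from a series tree and joining $a$ to $b$ gives another, its *contraction*. These differ, since $u$ is a vertex of $\bar T$ and cannot be a vertex of the contraction.

By induction they are joined by moves. Choose the series tree for which the fewest moves are needed, and consider the first move from its contraction.

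1. *A flip on a path not containing the edge $ab$.* It lifts to the series tree and lowers the number of moves, a contradiction.

2. *A flip on a path containing $ab$, say $a'-a-b$.* It is not a rotation, because $b$ is anchored. It is not a merge, because $u^2$ has a nonzero $ab$ entry and a zero $aa'$ entry. So it is a swap, with pair $e_a+\alpha e_{a'},\ e_a+\beta e_b$. Evaluating $u^2$ gives $\beta=1$, and evaluating $H'$ gives (5). The flipped tree is the contraction of the shifted series tree, again a contradiction.

3. *A duality.* The contraction is $a'-a-b-b'$. Since $u^3$ is a cubic, we may take $\lambda=u$ in (4). The part $\gamma u^3+\gamma^*\lambda^{*3}$ of each $C'$ lies in $\langle t_a^3,t_b^3\rangle$. Some $\gamma^*$ is nonzero, since there are no flat vectors. Cubes of up to four pairwise nonproportional binary forms are independent. So, after exchanging $a$ and $b$ if necessary, $\lambda^*\propto t_b$ and always $\gamma=0$. Thus $e_a$ is flat for the primed cubics. By (S2), and because the edge $aa'$ is nonzero, (5) holds. In the shifted series tree the unmarked leaf $a'$ is adjacent to $c$, which is impossible.

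**Step 4: the remaining leaves.** Let $w$ be a leaf vector in either class. By (a) and Step 3, the other class contains a tree $\hat T$ with Fork or Path. From now on $t_i,e_i$ refer to $\hat T$. For a leaf $a$ of $D$, let $B_a$ be the branch of $\hat T$ containing $a$ that is cut off by the neighbor of $a$ in $D$.

In Fork, the form $C(e_a,e_c,\cdot)=\theta\,C(e_b,e_c,\cdot)$ is supported on $\{a,c\}\cap\{b,c\}$, so it is a multiple of $t_c$. Suppose it is nonzero for some $C$. Since $C(w,e_a,\cdot)=w_cC(e_c,e_a,\cdot)$, we get $t_c\in\mathcal Hw$. By (b), $t_c$ is a point. The slices at $w$ restrict to zero on $\ker t_c=\mathbb Re_a+w^\perp$.

Each of $B_a,B_b$ carries a nonzero cubic. Indeed, a fixed vertex is marked, or it has a further neighbor whose slices are supported in the branch. This contradicts (d). Hence $C(e_a,e_c,\cdot)=C(e_b,e_c,\cdot)=0$, and so $C(w,e_a,\cdot)=0$. Together with Path and Step 1, this gives:

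**(e)** *For every leaf vector $w$ in either class, the slices at $w$ are multiples of a single $\lambda_w^2$, and $\mathcal Hw$ is not spanned by points.*

The form $\lambda_w$ is a point. Say that the leaf has *type I* if $\lambda_w(w)\ne0$. Otherwise $\lambda_w$ is its parent, and the leaf has *type II*.

*No leaf is marked.* Suppose $w$ is marked by $m$, so that $\lambda_w\propto m$, and take a tree of the other class. If $m$ is a leaf there, with vector $v$ and $m(v)=m(w)$, then also $\lambda_v\propto m$. The slices at $v-w$ are multiples of $m^2$, and $C(v-w,w,w)=0$. So $v-w$ is flat and $v=w$, contradicting (a).

If instead $m$ is an inner vertex, its branches split $\ker m$. Each branch carries a nonzero cubic, since there are no flat vectors and $C(w,x,\cdot)=0$ for $x\in\ker m$. This contradicts (d).

*Exits.* Call a leaf $d$ of $D$, with neighbor $c$ in $D$, an *exit* if $w_d=0\ne w_c$ and $C(e_c,e_d,\cdot)=0$. For an exit, $\mathbb R^{B_d}$ and its coordinate complement are orthogonal for all cubics. The forms in $\mathcal Hw$ restrict on $\mathbb R^{B_d}$ to $\langle t_d\rangle$, and $\lambda_w$ vanishes there.

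In Fork, both $a$ and $b$ are exits. In Path, $(w_b,w_c)\ne0$, because some $C(w,e_b,e_c)$ is nonzero. If $w_c\ne0$, then either $w_d=0$, or $d$ is an unmarked leaf and a shear makes $w_d=0$. Since $C(w,e_d,\cdot)=0$, the vertex $d$ is then an exit. The same holds for $a$ if $w_b\ne0$.

**Step 5: the end of a longest path.** In a tree $T$ of either class, let $u$ be the neighbor of an end of a longest path. All neighbors of $u$ except one, called $p$, are leaves. Write $\partial_u,\partial_p$ for the dual vectors of $u,p$ in $T$. Shear each leaf of type I to its form $\lambda_w$.

Suppose two leaves $w,w'$ at $u$ have type I. By (3), $H(w,\partial_u)$ and $H(w',\partial_u)$ are proportional. A merge then creates a leaf with plane $\langle\lambda_w,\lambda_{w'}\rangle$, contradicting (e). Leaves of both types cannot share $u$ either, since $u$ would be a point and the leaf of type I would contradict (e).

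Suppose the leaves $w_1,\dots,w_r$ at $u$, other than $p$, have type II. Let $\ell_1,\dots,\ell_r$ be their forms, and write $C(w_i,\cdot,\cdot)=\mu_i(C)u^2$. The functionals $\mu_i$ are independent, as there are no flat vectors.

Apply Step 4 to $w=w_1$. There are two exits, because in Path the equation $\lambda_w(w)=0$ forces $w_bw_c\ne0$. Choose $x_1,x_2$ in the two exit branches with $\ell_1(x_k)\ne0$; they satisfy $u(x_k)=0$. Choose $z$ supported outside both branches with $u(z)=1$. Expanding $C(\partial_u,x_k,z)=0$ and $C(\partial_u,x_1,x_2)=0$ in the coordinates of $T$ gives

$$\sum_i\ell_i(x_k)\mu_i+p(x_k)\big(C_{uup}+p(z)C_{upp}\big)=0,\qquad p(x_1)p(x_2)\,C_{upp}=0.$$

Independence of the $\mu_i$ gives $p(x_k)\ne0$. Hence $C_{upp}=0$, and there is a unique $y=\sum_i\theta_iw_i$ with $C(\partial_p+y,\partial_u,\cdot)=0$. It has $\theta_1\ne0$.

By (3) and (S1), $Q$ is definite on $\langle w_1,\dots,w_r\rangle$, and every $H$ is a multiple of $Q$ there. If $r\ge2$, a rotation of $w_1,w_2$ makes $\theta_1=0$. This contradicts the previous paragraph applied to the rotated tree. So $r=1$.

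By (3), some $v=\partial_u+\gamma w$ is orthogonal to $\partial_p+y$. The flip with this pair makes $v$ a leaf. But $C(v,w,w)=0$ and $C(v,w,\cdot)=\mu_1(C)u$, so some slice at $v$ has rank two. This contradicts (e).

**Step 6: the duality.** It remains that $u$ has exactly two neighbors: $p$, and a leaf $w$ of type I with form $\ell=\lambda_w$. By (e), $u$ is not a point. So all marks vanish on $w$ and $\partial_u$. Let

$$L=\langle C(\partial_u,x,\cdot):C\in\mathcal C,\ x\in V\rangle,\qquad 0\ne L\subseteq\langle u,p\rangle.$$

Suppose $L=\langle\lambda'\rangle$, so that $\lambda'$ is a point. Take $x\ne0$ in $\langle w,\partial_u,\partial_p\rangle$ with $\ell(x)=\lambda'(x)=0$. By (3), some nonzero $v\in\langle w,\partial_u\rangle$ is orthogonal to $x$. The flip with the pair $v,x$ creates a leaf with plane $\langle\ell,\lambda'\rangle$, contradicting (e). Therefore $L=\langle u,p\rangle$.

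Apply Step 4 to $w$. Let $d$ be an exit, and let $a$ be the other prong of the Fork or the other end of the Path. Put $X=\mathbb R^{B_d}$, let $X'$ be its coordinate complement, and write $\partial_u=x+x'$ accordingly. Since $X$ and $X'$ are orthogonal for all cubics, $L$ is the direct sum of its parts supported on $X$ and on $X'$.

The form $\ell$ vanishes on $X$ and on $e_a$. So $u|_X$ is a nonzero multiple of $t_d$, and $u(e_a)\ne0$. Thus $L=\langle t_d,\lambda''\rangle$, where $\lambda''$ is the part of $u$ supported on $X'$. The slices at $x'$ span $\langle\lambda''^2\rangle$, so $\lambda''$ is a point. Its support contains $a$ and lies in $D$, and it vanishes on $w$.

In Path, $w_b=0$ would now force $w_a=0$ and hence $e_a\perp w$, which is false. So $a$ is also an exit, and by symmetry

$$\langle u,p\rangle=\langle t_a,t_d\rangle.$$

Let $X^-=X\cap\ker t_d$. It is orthogonal to $X'$. It is orthogonal to $\partial_u$ because $\mathcal H\partial_u\subseteq\langle\ell,t_a,t_d\rangle$. Hence it is orthogonal to $x$. As $x\ne0$, (S1) gives $t_d(\partial_u)=t_d(x)\ne0$, so $d$ is unmarked. Moreover $V=X^-\oplus(X'+\mathbb Rx)$ is orthogonal, so $X^-=0$.

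Thus $d$ is an unmarked leaf of $\hat T$, and so is $a$. This excludes Fork. In Path we have $w_bw_c\ne0$, so $b$ and $c$ are not fixed. Hence $n=4$, there are no marks, and $\hat T$ is $a-b-c-d$.

Let $w^*$ span $\langle e_b,e_c\rangle\cap\ker\ell$. All cubics are diagonal in the basis $e_a,e_d,w,w^*$. Also $e_a\perp e_d$, and $w\perp w^*$ because $u\in\langle t_a,t_d\rangle$. By (3), the remaining cross terms of $H$ are a multiple of $Q_{ab}t_at_b+Q_{cd}t_ct_d$. After scaling, this is (4). The dual of $\hat T$ has $w$ as a leaf vector, contradicting (a). ∎

### A.3 Proof of Theorem 1

The function $F$ is a sum over the components of $T$, and each component has its own system.

Condition ii is equivalent to irreducibility of every component. A vector with $\dim\mathcal Hy=1$ splits off. Conversely, suppose a component splits. If one summand carries no cubic, its vectors are flat and violate ii. A leaf vector that is not tight also violates ii. In the remaining case Lemma 3 applies.

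**Sufficiency.** We first recover the components. This step is known (Gutch and Theis, 2012), and the commutation argument goes back to Harrison (1975).

Let $P$ and $P'$ be the coordinate projections onto a true component and onto a component of a competitor. Both are self-adjoint for $\mathcal H$. Hence

$$C(PP'x,y,z)=C(x,Py,P'z)=C(P'Px,y,z).$$

So $N=PP'-P'P$ takes flat values. By i and ii, the flat vectors lie on one line $\mathbb Ry$, so $Nx=\varphi(x)y$ for a linear form $\varphi$. Since $N$ is skew-adjoint, $\varphi(x)H(y,x)=0$ for all $x$. By (S1), $N=0$.

By irreducibility, each true component now lies inside one component of the competitor. A forest with no more edges has at least as many components, so the two decompositions agree. Thm. 2 joins the two representations of each component by moves. By Lemma 1 and Conditions iii and iv, no move changes the planes of the true representation. So the two are equivalent.

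**Necessity.** If i fails, standardize and rotate two isolated Gaussian sources. If ii holds but iii or iv fails, a flip or a duality gives an inequivalent representation with the same number of edges.

Suppose ii fails, with $\mathcal Hy=\langle\lambda\rangle$. By (S1) we can normalize $\lambda(y)=1$. Then $F(z)=g(\lambda(z))+F(z-\lambda(z)y)$ for some function $g$. The second term is a sum over the vertices and edges of $T$ in the forms $s_i'=s_i-s_i(y)\lambda$.

If $\lambda$ lies in an edge plane, the two forms $s'_i$ of that edge span only a line. Contracting the edge and adding $\lambda$ as an isolated source gives a representation with fewer edges.

Otherwise, the reflection $z\mapsto z-2\lambda(z)y$ preserves every $H$. It therefore carries the representation to another with the same graph. We are done unless it permutes the planes, so suppose that it does.

A plane not vanishing on $y$ is not preserved, since it does not contain $\lambda$. It meets its image in a line. So the two planes belong to a path $a-c-b$ with $y_c=0$, and the support of $\lambda$ is $\{a,b\}$ or $\{a,c,b\}$. This determines the path, so all other planes vanish on $y$. Thus $a,b$ are leaves and $y\in\langle e_a,e_b\rangle$.

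The forms $s_a',s_b',s_c$ then span only a plane, and the other forms are unchanged. Replacing the two leaves by one, and adding $\lambda$ as an isolated source, again gives a representation with fewer edges. ∎

### A.4 Proof of Corollary 1

Suppose $\partial_v\partial_{v'}F$ is constant. Applying $\partial_i\partial_j$ shows that $m_{ij}$ is annihilated by the derivatives along the projections of $v$ and $v'$ to the edge $ij$. By hypothesis, every edge plane must therefore vanish on $v$ or on $v'$.

Each failure of ii–iv supplies a pair for which this is false:

- For ii, take $v=y$ and a nonzero $v'\perp y$ supported on an edge that meets the support of $y$.
- For iii, take the pair in Lemma 1 and the edge $ac$.
- For iv, take $e_1,e_2$ and the edge $12$.

Thm. 1 now gives identifiability.

Finally, $\partial_v\partial_{v'}m=0$ implies $m(z)=m(z+av)+m(z+bv')-m(z+av+bv')$ for all $a,b$. If $m$ vanishes at infinity, sending the three arguments on the right to infinity gives $m\equiv0$. This is impossible on an edge. ∎
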